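\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\ett}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cadlag}{c\`adl\`ag}

\begin{document}

\title{Necessary and Sufficient Conditions for Systems of Reflected BSDEs in Infinite Horizon with Stochastic Lipschitz Coefficients}
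\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Brownian systems of $n$ componentwise reflected backward stochastic differential equations in infinite horizon. The driver may depend on the whole matrix $Z$ and has locally bounded stochastic monotonicity and Lipschitz coefficients. Our main result gives conditions on these two coefficients that are necessary and sufficient for all such systems to be well posed in a prescribed growth class. The conditions take one form for $n=1$ and another for all $n\geq2$. We apply them to three classical hypotheses on the Lipschitz coefficient $L$, for $n\geq 2$ and drivers that are monotone in $y$. The bound $\|L\|_{BMO}^2\leq b$ guarantees well-posedness in $\mcS^p$, $2\leq p\leq\infty$, if and only if $b<\log4-2/p$, and the threshold for $1<p<2$ is found as well. For uniqueness of bounded solutions, the optimal constant in Novikov's condition is $1$ rather than $1/2$. When $L$ grows linearly in a forward process, existence can fail beyond an explicit critical horizon, however strongly the data are discounted.
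\end{abstract}

\section{Introduction}
The theory of non-linear backward stochastic differential equations (BSDEs) started from drivers with a deterministic Lipschitz constant \cite{PP}. Reflection, and with it the connection to optimal stopping, was added in \cite{EK} and carried over to infinite horizon in \cite{HLW}.

In control and finance the Lipschitz coefficient in the $z$-variable is often an unbounded process $L$, and two methods are available for this situation. The first uses norms weighted by exponentials of $\int L^2dt$ \cite{EH,BK,PR,LZF}. It gives sufficient conditions and applies also to systems. The second removes the $z$-dependence by a change of measure and is confined to scalar equations and systems of special structure. It covers coefficients in BMO \cite{BC}. Perninge \cite{Per} used it to solve scalar reflected BSDEs in infinite horizon, assuming that the stochastic exponential of every kernel $\zeta$ with $|\zeta|\leq L$ is a martingale and that the data are integrable uniformly over the resulting measures. This allows $L$ to grow linearly in the solution of a functional SDE.

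For systems, the admissible coefficients have not been identified. Well-posedness is known when $L$ is small or sliceable in BMO \cite{DT,HR}, whereas a general BMO coefficient can destroy both uniqueness \cite{JZ} and existence \cite{Jac}. Closest to the present work is that of Jackson \cite{Jac}, who shows that a given linear system with BMO coefficients is well posed exactly when its matrix-valued stochastic exponential is a martingale satisfying a reverse H\"older inequality. This leaves the question of which processes $L$ guarantee well-posedness, inside or outside BMO.

We answer this question for the system
\begin{align}\label{eq:main}
\begin{cases}
Y_t=Y_T+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\quad 0\leq t\leq T<\infty,\\
Y_T\to0,\ \Prob\text{-a.s. as }T\to\infty,\\
Y^i\geq S^i\quad\text{and}\quad\int_0^\infty\ett_{[Y^i_t>S^i_t]}dK^i_t=0,\quad i=1,\dots,n,
\end{cases}
\end{align}
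where $f$ has a locally bounded monotonicity coefficient $\mu$ in $y$ and a locally bounded Lipschitz coefficient $L$ in $z$. The answer is obtained by adding one correction term to the Girsanov densities of \cite{Per}. For $|\zeta|\leq L$ we put
\begin{align}\label{eq:Gamma}
\Gamma^\zeta_t:=\exp\Big(\int_0^t\zeta_sdW_s-\frac12\int_0^t|\zeta_s|^2ds+\int_0^t\gamma_s(\zeta_s)ds\Big),\qquad \gamma_s(\zeta):=\mu_s+\frac\kappa2(L_s^2-|\zeta|^2),
\end{align}
with $\kappa=0$ if $n=1$ and $\kappa=1$ if $n\geq2$. Let $R\geq0$ be an adapted \cadlag{} process that tends to zero. Theorem~\ref{thm:main} shows that every system with $|f(\cdot,0,0)|\leq\phi$ and $S\leq0$ has exactly one solution with $|Y|\leq R$ if and only if, for each $\zeta$,
\begin{align*}
\liminf_{\tau}\E[\Gamma^\zeta_\tau R_\tau]=0\qquad\text{and}\qquad\E\Big[\int_t^\infty\Gamma^\zeta_s\phi_sds\Big|\mcF_t\Big]\leq\Gamma^\zeta_tR_t,\quad t\geq 0.
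\end{align*}
The lower limit is taken along localized stopping times, so the first condition says that a game of control and stopping has lower value zero. By itself it characterizes uniqueness. General barriers and non-zero terminal values are covered by measuring $Y$ from a reference process. For $n=1$, the martingale hypothesis of \cite{Per} turns out to be equivalent to uniqueness of bounded solutions on finite intervals.

For $n\geq2$ and $\mu=0$ we then find the exact range of the three standard hypotheses on $L$.
\begin{itemize}
\item \emph{BMO} (Theorem~\ref{thm:bmo}). All systems with $\|L\|^2_{BMO}\leq b$ and data in $L^p$ are well posed in $\mcS^p$ if and only if $b<B(p)$, where
\begin{align}\label{eq:B}
B(p):=\begin{cases}2\log p-2+2/p,&1<p\leq2,\\ \log4-2/p,&2\leq p\leq\infty.\end{cases}
\end{align}
\item \emph{Novikov's condition} (Proposition~\ref{prop:nov}). The bound $\E[\exp(\beta\int_0^\infty L_t^2dt)]<\infty$ guarantees uniqueness of bounded solutions if and only if $\beta\geq1$.
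\item \emph{Linear growth} (Theorem~\ref{thm:benes}). If, for instance, $L_t=k(1+\sup_{s\leq t}|W_s|)$, then systems on $[0,T]$ with bounded $f(\cdot,0,0)$ and $S\leq0$ have a unique solution in $\bigcup_{p>1}\mcS^p$ when
\begin{align}\label{eq:T0}
kT<\frac{\arctan\sqrt2}{\sqrt2}+\frac{\log3}2=1.2248\ldots,
\end{align}
and may have none when the reverse strict inequality holds.
\end{itemize}
The linear growth result of \cite{Per} therefore fails for systems at every discount rate. Mean reversion restores well-posedness, and Theorem~\ref{thm:ou} gives the exact amount needed for an Ornstein--Uhlenbeck process. In all these statements necessity refers to the class of all drivers with the given coefficients; a particular system may behave better.

Several of our tools have earlier sources. It\^o's formula for $|Y|$ is used as in \cite{BDHPS}. Complex exponentials were used to build counterexamples by \'Emery (see \cite[Example 2.1]{Jac}) and in \cite{JZ,Jac}; we show that they are always the worst case. The existence proof selects random subsequences, as in \cite{KS}, and corrects them in the manner of the Mittag-Leffler theorem. Limit points of approximate solutions are also used, for a quadratic system, in \cite{Wang}. The BMO estimate is a Bellman function argument in the spirit of \cite{SV}, and the linear growth estimate follows the variational method of \cite{BD}.

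Section~\ref{sec:prelim} fixes notation and lists the results that we quote. The criterion is proved in Section~\ref{sec:main}, and the thresholds are derived in Section~\ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}
We work with the augmented filtration $(\mcF_t)_{t\geq0}$ of a $d$-dimensional Brownian motion $W$ on $(\Omega,\mcF,\Prob)$, where $d\geq1$. Processes are progressively measurable unless stated otherwise, and $C$ is a constant that may change between occurrences. We use the following notation:
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, also on $\R^{n\times d}$, and $e_1$ is the first unit vector in $\R^d$. Inequalities between vectors are componentwise.
\item A localizing sequence is a non-decreasing sequence $(\eta_l)_{l\geq1}$ of bounded stopping times tending to infinity. A process is locally bounded if, for some such sequence, it is bounded on each $[0,\eta_l]$. In our filtration every adapted \cadlag{} process is predictable and hence locally bounded.
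\item $\mcS^p$ is the set of continuous processes with $\sup_t|Y_t|\in L^p$, and $\mcH^p$ is the set of processes with $(\int_0^\infty|Z_t|^2dt)^{1/2}\in L^p$. We write $Z\in\mcH^{2,loc}$ if $\int_0^T|Z_t|^2dt<\infty$ a.s.\ for all $T$.
\item $\|L\|^2_{BMO}:=\sup_\tau\|\E[\int_\tau^\infty L_t^2dt|\mcF_\tau]\|_\infty$, the supremum being over stopping times.
\item $\mcZ^L$ is the set of $\R^d$-valued processes with $|\zeta|\leq L$, and $\mcE(\zeta*W)$ is the stochastic exponential of $\int\zeta dW$.
\item For a positive process $\Gamma$ we write $\Gamma_{s,t}:=\Gamma_t/\Gamma_s$.
\item A barrier is a vector $S=(S^1,\dots,S^n)$ in which each component is either a continuous process or identically $-\infty$. Non-reflected equations are thus included.
\end{itemize}

\subsection{Prior results}
The next theorem follows by applying the Picard iteration of \cite{PP,EK} coordinate by coordinate; see also \cite{WX}.

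\begin{thm}\label{thm:prior}
Let $\eta$ be a bounded stopping time. Suppose that on $[0,\eta]$ the $\R^n$-valued driver $f$ is Lipschitz in $(y,z)$ with a deterministic constant, and that $\E[\int_0^\eta|f(t,0,0)|^2dt+\sup_{t\leq\eta}|S^+_t|^2]<\infty$. For each $\xi\in L^2(\mcF_\eta)$ with $\xi\geq S_\eta$, the first and third lines of \eqref{eq:main} have a unique solution $(Y,Z,K)\in\mcS^2\times\mcH^2\times\mcS^2$ on $[0,\eta]$ with $Y_\eta=\xi$, $K$ non-decreasing and $K_0=0$. The map $\xi\mapsto Y$ is Lipschitz from $L^2$ to $\mcS^2$.
\end{thm}

We also need four classical facts.
\begin{enumerate}[(F1)]
\item An increasing limit of \cadlag{} supermartingales with bounded initial values is a \cadlag{} supermartingale \cite[VI.18]{DM}.
\item If $G$ is \cadlag{} and $\E[\sup_{t\leq\eta}|G_t|]<\infty$, then there is a \cadlag{} submartingale $I$ on $[0,\eta]$, the lower Snell envelope, with $I_\sigma=\operatorname*{ess\,inf}_{\sigma\leq\tau\leq\eta}\E[G_\tau|\mcF_\sigma]$ and $\E[I_\sigma]=\inf_{\sigma\leq\tau\leq\eta}\E[G_\tau]$ for all stopping times $\sigma\leq\eta$ \cite[Appendix I]{DM}.
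\item If $|\zeta_t|\leq C(1+\sup_{s\leq t}|W_s|)$ on $[0,T]$, then $\mcE(\zeta*W)$ is a martingale on $[0,T]$ \cite{Benes}.
\item If $d\bbQ=\mcE(\nu*W)_Td\Prob$ is a probability measure, then $\E^\bbQ[\log(d\bbQ/d\Prob)]=\frac12\E^\bbQ[\int_0^T|\nu_t|^2dt]$ \cite{Fol}.
\end{enumerate}

\section{Systems of reflected BSDEs with stochastic Lipschitz coefficients}\label{sec:main}
We fix $n\geq1$, locally bounded real processes $\mu$ and $L\geq0$, a non-negative process $\phi\in\mcH^{2,loc}$, and a non-negative \cadlag{} process $R$, called the envelope. We denote by $\mcD_n(\mu,L)$ the set of drivers that satisfy the following assumption.

\begin{ass}
The map $f:[0,\infty)\times\Omega\times\R^n\times\R^{n\times d}\to\R^n$ is progressively measurable, $f(\cdot,0,0)\in\mcH^{2,loc}$, and $f$ is Lipschitz in $y$ with some locally bounded coefficient. Moreover, for all arguments,
\begin{align*}
\langle y-y',f(t,y,z)-f(t,y',z)\rangle\leq\mu_t|y-y'|^2,\qquad|f(t,y,z)-f(t,y,z')|\leq L_t|z-z'|.
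\end{align*}
\end{ass}

\begin{defn}
Given a barrier $S$, a \emph{reflected process} is a continuous process $Y$ with a decomposition $dY=-g\,dt+ZdW-dK$ in which $g,Z\in\mcH^{2,loc}$, $K$ is continuous and non-decreasing with $K_0=0$, and the third line of \eqref{eq:main} holds. Its \emph{defect} is the process $|g-f(\cdot,Y,Z)|$. A \emph{local solution} is a reflected process with defect zero.
\end{defn}

A local solution determines its $Z$ and $K$, and it solves \eqref{eq:main} if $Y_t\to0$.

\begin{defn}\label{def:wp}
The class $\mcD_n(\mu,L)$ is \emph{well posed relative to $(\phi,R)$} if, for every driver in the class, every barrier, and every reflected process $\hat Y$ with defect at most $\phi$, there is exactly one local solution $Y$ with $|Y-\hat Y|\leq R$.
\end{defn}

When $S\leq0$ we may take $\hat Y=0$, whose defect is $|f(\cdot,0,0)|$. If also $R_t\to0$, then $Y$ solves \eqref{eq:main}. For a general barrier or terminal value, the natural choice of $\hat Y$ is the solution with zero driver; see Remark~\ref{rem:data}.

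We fix a localizing sequence $(\eta_l)$ such that $\mu$, $L$, $R$ and $\int_0^\cdot\phi_t^2dt$ are bounded on each $[0,\eta_l]$. We let $\mcT^0$ be the set of stopping times that are bounded by some $\eta_l$. For $\zeta\in\mcZ^L$ and $\tau\in\mcT^0$, the variable $\sup_{t\leq\tau}\Gamma^\zeta_t$ has moments of all orders. The first lemma replaces the usual linearization of a scalar equation.

\begin{lem}\label{lem:mod}
Let $f\in\mcD_n(\mu,L)$, let $Y$ be a local solution, and let $\hat Y$ be a reflected process with the same barrier and defect at most $\phi$. Put $y:=|Y-\hat Y|$. There is a $\zeta\in\mcZ^L$ such that $\Gamma^\zeta y+\int_0^\cdot\Gamma^\zeta_s\phi_sds$ is a local submartingale. In particular,
\begin{align}\label{eq:mod}
\Gamma^\zeta_\sigma y_\sigma\leq\E\Big[\Gamma^\zeta_\tau y_\tau+\int_\sigma^\tau\Gamma^\zeta_s\phi_sds\Big|\mcF_\sigma\Big]
\end{align}
whenever $\sigma\leq\tau$ belong to $\mcT^0$ and $\sup_{t\leq\tau}y_t\in L^2$. The same holds for processes defined only on $[0,\eta_l]$.
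\end{lem}

\noindent\emph{Proof.} Write $D:=Y-\hat Y$, $\Delta:=Z-\hat Z$ and $e:=\ett_{[D\neq0]}D/|D|$. Split $\Delta$ into its radial and tangential parts by setting $z:=\Delta^\top e$ and $w:=(|\Delta|^2-|z|^2)^{1/2}$.

Apply It\^o's formula to $(|D|^2+\epsilon)^{1/2}$. The reflection terms contribute a non-decreasing process, because $D^idK^i\leq0\leq D^id\hat K^i$. The second order term is non-negative, and on $\{y>0\}$ its density tends to $w^2/(2y)$ as $\epsilon\to0$. Using Fatou's lemma for this term and dominated convergence for the drift and the stochastic integral, we obtain
\begin{align*}
dy_t\geq-\ett_{[y_t>0]}\Big(\mu_ty_t+L_t|\Delta_t|+\phi_t-\frac{w_t^2}{2y_t}\Big)dt+z_tdW_t,
\end{align*}
in the sense that the difference of the two sides is non-decreasing.

On $\{D\neq0,\Delta\neq0\}$ put $\zeta:=Lz/|\Delta|$ and $\beta:=Lw/|\Delta|$, and let both vanish elsewhere. Then $|\zeta|^2+\beta^2\leq L^2$, and $\beta=0$ if $n=1$. On $\{y>0\}$ it follows that
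\begin{align*}
L|\Delta|-\frac{w^2}{2y}=\zeta\cdot z+\beta w-\frac{w^2}{2y}\leq\zeta\cdot z+\frac{\beta^2}2y\leq\zeta\cdot z+\frac\kappa2(L^2-|\zeta|^2)y.
\end{align*}
Hence $dy\geq-(\gamma(\zeta)y+\zeta\cdot z+\phi)dt+zdW$. Since $d\Gamma^\zeta=\Gamma^\zeta(\gamma(\zeta)dt+\zeta dW)$, the product rule gives the first claim. Localization and dominated convergence give \eqref{eq:mod}.\qed\\

Every $\Gamma^\zeta$ is realized by a linear equation. Given $\zeta\in\mcZ^L$, define
\begin{align*}
c:=\zeta+i\kappa(L^2-|\zeta|^2)^{1/2}e_1,\qquad\Xi_t:=\exp\Big(\int_0^tc_sdW_s+\int_0^t\big(\mu_s-\tfrac12c_s\cdot c_s\big)ds\Big),
\end{align*}
where $c\cdot z:=\sum_jc_jz_j$ for $c,z\in\mathbb C^d$. For real $\chi\in\mcH^{2,loc}$, consider the non-reflected equation with driver
\begin{align}\label{eq:lin}
f^{\zeta,\chi}(t,y,z):=\mu_ty+c_t\cdot z+\chi_t\overline{\Xi}_t/|\Xi_t|.
\end{align}
For $n=1$ this is a real equation. For $n\geq2$ we identify the first two coordinates of $\R^n$ with $\mathbb C$. Any remaining coordinates are given the driver $\mu_ty^i$ and will be ignored.

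\begin{lem}\label{lem:lin}
We have $f^{\zeta,\chi}\in\mcD_n(\mu,L)$ and $|\Xi|=\Gamma^\zeta$. A continuous process $Y$ is a local solution for \eqref{eq:lin} if and only if $\Xi Y+\int_0^\cdot\Gamma^\zeta_s\chi_sds$ is a local martingale.
\end{lem}

\noindent\emph{Proof.} The first two claims follow from $|c|\leq L$ and $\re(c\cdot c)=|\zeta|^2-\kappa(L^2-|\zeta|^2)$. If $dY=-g\,dt+ZdW$, then
\begin{align*}
d(\Xi Y)=\Xi(\mu Y+c\cdot Z-g)dt+\Xi(Z+Yc)dW.
\end{align*}
Together with martingale representation, this proves the equivalence.\qed\\

The two conditions that make up our criterion are
\begin{align}
&\inf\big\{\E[\Gamma^\zeta_\tau R_\tau]:\tau\in\mcT^0,\ \tau\geq\eta_l\big\}=0&&\text{for all }\zeta\in\mcZ^L\text{ and }l\geq1,\tag{U}\label{U}\\
&\E\Big[\int_\tau^\infty\Gamma^\zeta_{\tau,s}\phi_sds\Big|\mcF_\tau\Big]\leq R_\tau&&\text{for all }\zeta\in\mcZ^L\text{ and bounded stopping times }\tau.\tag{E}\label{E}
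\end{align}

\begin{lem}\label{lem:V}
Some envelope satisfies \eqref{E} if and only if
\begin{align}\label{eq:finite}
\sup_{\zeta\in\mcZ^L}\E\Big[\int_0^\infty\Gamma^\zeta_s\phi_sds\Big]<\infty.
\end{align}
In that case there is a smallest such envelope $V$, and $\Gamma^\zeta V+\int_0^\cdot\Gamma^\zeta_s\phi_sds$ is a supermartingale for every $\zeta\in\mcZ^L$. Moreover, there are $\zeta^l\in\mcZ^L$ such that, for all bounded stopping times $\tau$,
\begin{align}\label{eq:Vl}
V^l_\tau:=\E\Big[\int_\tau^{\tau\vee\eta_l}\Gamma^{\zeta^l}_{\tau,s}\phi_sds\Big|\mcF_\tau\Big]\uparrow V_\tau.
\end{align}
\end{lem}

\noindent\emph{Proof.} Taking $\tau=0$ in \eqref{E} gives \eqref{eq:finite}. Conversely, let $V^l$ solve the scalar Lipschitz BSDE on $[0,\eta_l]$ with terminal value zero and driver
\begin{align*}
\max_{|\zeta|\leq L_t}\{\gamma_t(\zeta)y+\zeta\cdot z\}+\phi_t,
\end{align*}
and set $V^l=0$ after $\eta_l$. By the product rule, $\Gamma^\zeta V^l+\int_0^{\cdot\wedge\eta_l}\Gamma^\zeta_s\phi_sds$ is a supermartingale for every $\zeta\in\mcZ^L$, and a martingale for a measurable maximizer $\zeta^l$. Thus $V^l$ has the representation in \eqref{eq:Vl}, and $\zeta^l$ maximizes the conditional expectation there. It follows that $V^l$ increases to a limit $V$, and that $V_0$ is the supremum in \eqref{eq:finite}. If this is finite, (F1) shows that $V$ is \cadlag{} and has the stated supermartingale property, which implies \eqref{E} for $V$. Minimality follows from \eqref{eq:Vl}.\qed

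\begin{thm}\label{thm:main}\
\begin{enumerate}[(i)]
\item Condition \eqref{U} holds if and only if, for every $f\in\mcD_n(\mu,L)$ and every barrier, any two local solutions with $|Y-Y'|\leq CR$ for a constant $C$ coincide.
\item If \eqref{E} holds, then for every $f\in\mcD_n(\mu,L)$, every barrier, and every reflected process $\hat Y$ with defect at most $\phi$, there is a local solution with $|Y-\hat Y|\leq R$.
\item The class $\mcD_n(\mu,L)$ is well posed relative to $(\phi,R)$ if and only if both \eqref{U} and \eqref{E} hold. When it is not, existence or uniqueness fails already for a linear driver \eqref{eq:lin} without reflection and with $\hat Y=0$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} \emph{(i)} Assume \eqref{U} and apply Lemma~\ref{lem:mod} with defect zero. For every $\tau\in\mcT^0$ with $\tau\geq\eta_l$ we get
\begin{align*}
\E\big[\Gamma^\zeta_{t\wedge\eta_l}|Y_{t\wedge\eta_l}-Y'_{t\wedge\eta_l}|\big]\leq C\E[\Gamma^\zeta_\tau R_\tau].
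\end{align*}
Taking the infimum over $\tau$ shows that $Y=Y'$.

Suppose now that the infimum in \eqref{U} is positive for some $\zeta$ and $\sigma:=\eta_l$, and put $G:=\Gamma^\zeta R$. The lower Snell envelopes of $G$ on $[0,\eta_j]$ decrease as $j\to\infty$. By (F1) and (F2), their limit $I$ is a \cadlag{} local submartingale with $0\leq I\leq G$ and $\E[I_\sigma]>0$. Let $A$ be the increasing part in its Doob--Meyer decomposition. On $[\sigma,\infty)$, let $N$ be the process $I-(A-A_\sigma)$ stopped when it reaches zero. Then $N$ is a continuous local martingale, $0\leq N\leq G$, and $\Prob(N_\sigma>0)>0$.

To obtain a process defined from time zero, let $\sigma'$ be the first $t\geq\sigma$ at which $N_t\leq N_\sigma/2$ or $|W^1_t-W^1_\sigma|\geq1$. With $0/0:=0$, set
\begin{align*}
M_t:=\begin{cases}0,&t\leq\sigma,\\ \frac12N_\sigma(W^1_t-W^1_\sigma),&\sigma\leq t\leq\sigma',\\ M_{\sigma'}N_t/N_{\sigma'},&t\geq\sigma'.\end{cases}
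\end{align*}
This local martingale is not identically zero and satisfies $|M|\leq G$. By Lemma~\ref{lem:lin}, both $0$ and $M/\Xi$ are local solutions for $f^{\zeta,0}$, and $|M/\Xi|\leq R$.

\emph{(ii)} Condition \eqref{E} does not involve the localizing sequence. We may therefore assume that $\hat Y$, $\int_0^\cdot|f(t,0,0)|^2dt$ and the Lipschitz coefficient of $f$ in $y$ are also bounded on each $[0,\eta_l]$. Theorem~\ref{thm:prior} then applies on $[0,\eta_l]$. Let $C_l\geq1$ be a Lipschitz constant of its solution map and put $\delta_l:=2^{-l}/C_l$. By \eqref{eq:mod} and the supermartingale property in Lemma~\ref{lem:V}, these solutions satisfy
\begin{align}\label{eq:inv}
|Y_{\eta_l}-\hat Y_{\eta_l}|\leq V_{\eta_l}\quad\Longrightarrow\quad|Y-\hat Y|\leq V\leq R\ \text{ on }[0,\eta_l].
\end{align}

Let $Y^m$ be the solution on $[0,\eta_m]$ with terminal value $\hat Y_{\eta_m}$. We have no comparison theorem to make this sequence converge. Instead, we pass from one of its members to a later one when the two are close. For $m\geq l$ put
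\begin{align*}
\epsilon^m_l:=\liminf_{j\to\infty}|Y^m_{\eta_l}-Y^j_{\eta_l}|.
\end{align*}
By \eqref{eq:inv}, the sequence $(Y^j_{\eta_l})_{j\geq l}$ is bounded by a constant. For each $\omega$, $\epsilon^m_l$ is the distance from the $m$th term of this sequence to its set of cluster points, and so it tends to zero as $m\to\infty$. By dominated convergence there are integers $n_l\geq l$ with $\|\sup_{m\geq n_l}\epsilon^m_l\|_{L^2}\leq\delta_l$. Define random indices by $m_1:=n_1$ and
\begin{align*}
m_{l+1}:=\min\big\{j\geq n_{l+1}:|Y^{m_l}_{\eta_l}-Y^j_{\eta_l}|\leq\epsilon^{m_l}_l+\delta_l\big\}.
\end{align*}
Then $m_{l+1}$ is finite and $\mcF_{\eta_l}$-measurable.

Let $\tilde Y^l$ be the solution on $[0,\eta_l]$ with terminal value $Y^{m_l}_{\eta_l}$. By \eqref{eq:inv}, $|\tilde Y^l-\hat Y|\leq V$. On the event $\{m_{l+1}=j\}\in\mcF_{\eta_l}$, the solutions $\tilde Y^{l+1}$ and $Y^j$ agree at time $\eta_{l+1}$. By \eqref{eq:mod} they also agree on this event at time $\eta_l$. Thus $\tilde Y^{l+1}_{\eta_l}=Y^{m_{l+1}}_{\eta_l}$, and
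\begin{align*}
\Big\|\sup_{t\leq\eta_l}|\tilde Y^{l+1}_t-\tilde Y^l_t|\Big\|_{L^2}\leq C_l\big\|Y^{m_{l+1}}_{\eta_l}-Y^{m_l}_{\eta_l}\big\|_{L^2}\leq2C_l\delta_l=2^{1-l}.
\end{align*}
Hence $\tilde Y^l$ converges in $\mcS^2$ on each $[0,\eta_j]$ to a process $Y$ with $|Y-\hat Y|\leq R$. By continuity of the solution map, $Y$ is the solution on $[0,\eta_j]$ with terminal value $Y_{\eta_j}$. As $j$ is arbitrary, $Y$ is a local solution.

\emph{(iii)} Sufficiency follows from (i) and (ii). If \eqref{U} fails, the proof of (i) gives two local solutions bounded by $R$. Suppose finally that \eqref{U} holds and that, for all $\zeta$ and $l$, the driver $f^{\zeta,\chi}$ with $\chi=\phi\ett_{[0,\eta_l]}$ has a local solution with $|Y|\leq R$. By Lemma~\ref{lem:lin}, the process $\Xi Y+\int_0^{\cdot\wedge\eta_l}\Gamma^\zeta_s\phi_sds$ is a martingale on every $[0,\eta_j]$. Hence $\E[|\Xi_{\eta_l}Y_{\eta_l}|]\leq\E[\Gamma^\zeta_\tau R_\tau]$ for all $\tau\in\mcT^0$ with $\tau\geq\eta_l$, and \eqref{U} gives $Y_{\eta_l}=0$. For a bounded stopping time $\tau$ we then have, on $\{\tau\leq\eta_l\}$,
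\begin{align*}
\E\Big[\int_\tau^{\tau\vee\eta_l}\Gamma^\zeta_s\phi_sds\Big|\mcF_\tau\Big]=\re(\Xi_\tau Y_\tau)\leq\Gamma^\zeta_\tau R_\tau.
\end{align*}
Letting $l\to\infty$ yields \eqref{E}.\qed\\

By (i), condition \eqref{U} does not depend on the choice of localizing sequence. We record two special cases.

\begin{cor}\label{cor}\
\begin{enumerate}[(i)]
\item Let $n=1$, $\mu=0$ and $R=\ett_{[0,T)}$, which corresponds to bounded solutions with a common terminal value at $T$. Uniqueness holds for all drivers and barriers if and only if $\E[\mcE(\zeta*W)_T]=1$ for all $\zeta\in\mcZ^L$.
\item Let $\mu$ and $L$ be constant. Bounded local solutions are unique for all drivers and barriers if and only if $\mu+\kappa L^2/2<0$.
\end{enumerate}
\end{cor}

\noindent\emph{Proof.} In (i) we have $\E[\Gamma^\zeta_\tau\ett_{[\tau<T]}]=1-\E[\Gamma^\zeta_T\ett_{[\tau\geq T]}]$ for $\tau\in\mcT^0$, so the infimum in \eqref{U} equals $1-\E[\mcE(\zeta*W)_T]$. In (ii) take $R=1$ and $\eta_l=l$, and note that $\E[\Gamma^\zeta_t]\leq\Gamma^0_t=e^{(\mu+\kappa L^2/2)t}$.\qed\\

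The condition in (i) is the martingale hypothesis of \cite{Per}. Part (ii) recovers the condition $\mu<0$ of \cite{BH} for scalar equations and the condition $2\mu+L^2<0$ of \cite{DP} for systems.

\section{Application to the BMO, Novikov and linear growth conditions}\label{sec:appl}
From now on $n\geq2$. Except in Theorem~\ref{thm:ou} we take $\mu=0$, so that
\begin{align}\label{eq:G0}
\Gamma^\zeta_t=\exp\Big(\int_0^t\zeta_sdW_s+\int_0^t\big(\tfrac12L_s^2-|\zeta_s|^2\big)ds\Big).
\end{align}

\subsection{Moment estimates}
For $q\geq1$ and finite stopping times $\sigma\leq\tau$ we have
\begin{align*}
(\Gamma^\zeta_{\sigma,\tau})^q\leq\mcE(2q\zeta*W)_{\sigma,\tau}^{1/2}\exp\Big(\big(q^2-\tfrac q2\big)\int_\sigma^\tau L_s^2ds\Big).
\end{align*}
For any random variable $\xi\geq0$, the Cauchy--Schwarz inequality therefore gives
\begin{align}\label{eq:CS}
\E\big[(\Gamma^\zeta_{\sigma,\tau})^q\xi\big]\leq\E\Big[\xi^2\exp\Big((2q^2-q)\int_\sigma^\tau L_s^2ds\Big)\Big]^{1/2}.
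\end{align}

The BMO threshold requires a finer estimate. For $p\in(1,\infty]$ put
\begin{align}\label{eq:psi}
v:=p\wedge2,\qquad\psi(x):=2\log x-\frac{2(x-1)}p,\quad x\in[1,v].
\end{align}
Then $\psi(1)=0$, $\psi'>0$ on $[1,v)$, and $\psi(v)=B(p)$. The function $B$ in \eqref{eq:B} is continuous and strictly increasing on $(1,\infty]$.

\begin{lem}\label{lem:RH}
Let $1<p<\infty$, $1/p+1/q=1$ and $\|L\|^2_{BMO}\leq b<B(p)$. There is a constant $C$, depending only on $b$ and $p$, such that $\E[(\Gamma^\zeta_{\sigma,\tau})^q|\mcF_\sigma]\leq C$ for all $\zeta\in\mcZ^L$ and all finite stopping times $\sigma\leq\tau$.
\end{lem}

\noindent\emph{Proof.} The process $m_t:=\E[\int_t^\infty L_s^2ds|\mcF_t]$ takes values in $[0,b]$ and satisfies $dm=-L^2dt+\nu dW$ for some $\nu$. Choose $\epsilon>0$ with $b+\epsilon<B(p)$. On $[0,b]$ define the smooth functions
\begin{align*}
x(m):=\psi^{-1}(m+\epsilon)\in(1,v),\qquad F(m):=\int_0^m\frac{q}{2(x(r)-1)}dr,\qquad\varrho:=-\frac{F''}{(F')^2}=\frac2{q\psi'(x)}.
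\end{align*}
Then $\varrho>0$ and $1-1/\varrho=q(x-1)/x>0$, so $\varrho>1$. With $w:=F'(m)\nu$, the drift of $(\Gamma^\zeta)^qe^{F(m)}$ equals this process multiplied by
\begin{align*}
q\big(\tfrac12L^2-|\zeta|^2\big)-\frac{qL^2}{2(x-1)}+\Big\{\frac12|w+q\zeta|^2-\frac\varrho2|w|^2\Big\}.
\end{align*}
The maximum over $w$ of the term in braces is $\frac{q^2|\zeta|^2}{2(1-1/\varrho)}=\frac{qx|\zeta|^2}{2(x-1)}$. The whole expression is therefore at most
\begin{align*}
-\frac{q(2-x)}{2(x-1)}\big(L^2-|\zeta|^2\big)\leq0.
\end{align*}
Thus $(\Gamma^\zeta)^qe^{F(m)}$ is a positive supermartingale, and the claim holds with $C=e^{F(b)}$.\qed

\subsection{Coefficients in BMO}
We call $L$ \emph{$p$-admissible} if the following holds for every $f\in\mcD_n(0,L)$, every barrier, and every reflected process $\hat Y$ whose defect $\phi$ satisfies $\int_0^\infty\phi_tdt\in L^p$: there is exactly one local solution with $Y-\hat Y\in\mcS^p$ and $Y_t-\hat Y_t\to0$ a.s. In particular, \eqref{eq:main} then has a unique solution in $\mcS^p$ whenever $S\leq0$ and $\int_0^\infty|f(t,0,0)|dt\in L^p$.

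\begin{thm}\label{thm:bmo}
Let $n\geq2$, $p\in(1,\infty]$ and $b>0$. Every locally bounded $L$ with $\|L\|^2_{BMO}\leq b$ is $p$-admissible if and only if $b<B(p)$. More precisely, there are linear, non-reflected equations \eqref{eq:main} with $\|L\|^2_{BMO}\leq b$ and $\int_0^\infty|f(t,0,0)|dt\in L^p$ that have
\begin{enumerate}[(i)]
\item no solution in $\mcS^p$, if $b\geq B(p)$;
\item more than one solution in $\mcS^p$, if $b>B(p)$ or $b\geq\log4$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} \emph{Sufficiency.} Let $b<B(p)$ and choose $r\in(1,p)$ with $b<B(r)$. Since $\gamma(\zeta)\geq0$, the process $\Gamma^\zeta$ is a submartingale on $[0,\eta_l]$. We thus get an upper bound for $V^l_\tau$ by replacing $\Gamma^{\zeta^l}_{\tau,s}$ with $\Gamma^{\zeta^l}_{\tau,\tau\vee\eta_l}$ in \eqref{eq:Vl}. H\"older's inequality and Lemma~\ref{lem:RH}, applied with $r$ in place of $p$, then give \eqref{eq:finite} and
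\begin{align*}
V_t^r\leq C\E\Big[\Big(\int_T^\infty\phi_sds\Big)^r\Big|\mcF_t\Big],\qquad t\geq T\geq0.
\end{align*}
With $T=0$, Doob's inequality shows that $\sup_tV_t\in L^p$. Letting first $t$ and then $T$ tend to infinity shows that $V_t\to0$. Existence now follows from Theorem~\ref{thm:main}(ii) with $R=V$. Given two solutions, take $R=|Y-Y'|$. Then $\E[\Gamma^\zeta_{\eta_l}R_{\eta_l}]\leq C\|R_{\eta_l}\|_{L^r}\to0$, so \eqref{U} holds and $Y=Y'$.

\emph{The extremal coefficient.} Let $q\in[1,\infty)$ be conjugate to $p$, let $v$ and $\psi$ be as in \eqref{eq:psi}, and put $u_j:=v-(v-1)/(j+1)$ for $j\geq1$. We divide time into cycles, the first of which starts at $\tau_1=0$. In the first phase of cycle $j$, the martingale
\begin{align*}
\Lambda_t:=u_j\exp\big(W^1_t-W^1_{\tau_j}-\tfrac12(t-\tau_j)\big)
\end{align*}
runs until it hits $1$ or $v$. If it hits $1$, the construction ends; we call that time $\vartheta$ and set $J:=j$. If it hits $v$, a second phase of length $\psi(v)-\psi(u_j)$ follows, after which cycle $j+1$ starts at time $\tau_{j+1}$. For $j>J$ we put $\tau_j:=\infty$. The probability of hitting $v$ is $(u_j-1)/(v-1)=j/(j+1)$. Hence $\Prob(J\geq j)=1/j$, and $\vartheta<\infty$ a.s.

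Let $L:=\ett_{[0,\vartheta]}$. Let $m$ be the continuous process that equals $\psi(\Lambda)$ during first phases, decreases at unit speed during second phases, and vanishes after $\vartheta$. Since $x^2\psi''(x)=-2$, the process $m_t+t\wedge\vartheta$ is a local martingale. As $0\leq m\leq\psi(v)$, we obtain $\|L\|^2_{BMO}\leq B(p)$.

Let $\zeta:=e_1$ during first phases and $\zeta:=0$ at all other times, and write $\Gamma=\Gamma^\zeta$. On $\{J\geq j\}$, formula \eqref{eq:G0} gives
\begin{align*}
\Gamma_{\tau_j}=G_j:=\prod_{i<j}\frac v{u_i}\exp\Big(\frac{\psi(v)-\psi(u_i)}2\Big).
\end{align*}
The logarithm of the $i$th factor is $(\frac2v-\frac1p)\frac{v-1}{i+1}+O(i^{-2})$, and $(\frac2v-\frac1p)(v-1)=\frac1q$ both for $v=2$ and for $v=p$. Within a cycle, $\Gamma$ changes by a factor that is bounded above and away from zero. Consequently,
\begin{align}\label{eq:Gj}
C^{-1}j^{1/q}\leq\Gamma_t\leq Cj^{1/q}\qquad\text{throughout cycle }j.
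\end{align}

\emph{Non-existence.} Let $\xi:=J^{1/p}/\log(1+J)$. Since $\Prob(J=j)=1/(j(j+1))$, we have $\xi\in L^p$ but $\E[\Gamma_\vartheta\xi]=\infty$. Suppose that $Y\in\mcS^p$ solves \eqref{eq:main} for $f^{\zeta,\chi}$ with $\chi=\xi\ett_{(\vartheta,\vartheta+1]}$. After $\vartheta$ the driver does not depend on $(y,z)$ and $\Xi$ is constant, so the terminal condition forces $\Xi_\vartheta Y_\vartheta=\Gamma_\vartheta\xi$. By Lemma~\ref{lem:lin} and \eqref{eq:Gj}, the process $\Xi Y$ stopped at $\tau_j\wedge\vartheta$ is a uniformly integrable martingale. H\"older's inequality now gives
\begin{align*}
\E[\Gamma_\vartheta\xi\ett_{[J<j]}]\leq|Y_0|+G_j\E\big[|Y_{\tau_j}|\ett_{[J\geq j]}\big]\leq|Y_0|+G_jj^{-1/q}\big\|\sup_t|Y_t|\big\|_{L^p}.
\end{align*}
The right-hand side is bounded in $j$, which is a contradiction. This proves (i).

\emph{Non-uniqueness.} Let $M$ equal $j(\Lambda-1)/(u_j-1)$ during the first phase of cycle $j$, equal $j+1$ during its second phase, and vanish after $\vartheta$. This is a continuous local martingale with $M_0=1$. By Lemma~\ref{lem:lin}, $Y=M/\Xi$ is a non-zero solution of \eqref{eq:main} for $f^{\zeta,0}$, and $\sup_t|Y_t|\leq CJ^{1/p}$ by \eqref{eq:Gj}. Thus $Y$ is bounded if $p=\infty$, and $Y\in\mcS^r$ for all $r<p$ in general. To obtain (ii), run the construction with the exponent $\infty$ if $b\geq\log4$, and otherwise with an exponent $p'>p$ such that $B(p')\leq b$.\qed

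\begin{rem}\label{rem:data}
Admissibility covers the usual formulation with a terminal value. Let $1<p<\infty$ and suppose that the Lipschitz coefficient $L^y$ of $f$ in $y$ has a bounded integral over $[0,\infty)$. Suppose also that $\xi$, $\sup_t|S_t^+|$ and $\int_0^\infty|f(t,0,0)|dt$ are in $L^p$, where $\xi$ is $\mcF_\infty$-measurable and $\limsup_tS_t\leq\xi$. Let $\hat Y^i$ be the Snell envelope of $S^i$ with reward $\xi^i$ at infinity. Then $(\hat Y,\hat Z)\in\mcS^p\times\mcH^p$, and the defect is at most $|f(\cdot,0,0)|+L^y|\hat Y|+L|\hat Z|$. Its integral is in $L^p$ by the $L^p$ form of Fefferman's inequality \cite{DT}. If $\|L\|_{BMO}^2<B(p)$, there is thus exactly one local solution in $\mcS^p$ with $Y_t\to\xi$.
\end{rem}

\begin{rem}
Let $dN=HdW$ be a non-vanishing vector-valued local martingale with $|H|\leq L|N|$. It\^o's formula gives $|N_\tau|\leq|N_\sigma|\Gamma^\zeta_{\sigma,\tau}$ with $\zeta=H^\top N/|N|^2$. Lemma~\ref{lem:RH} therefore yields the reverse H\"older inequality for the matrix-valued exponentials studied in \cite{DT,Jac}. The bound $B(p)$ is optimal here too, since $\E[|\Xi_\vartheta|^q]=\infty$ in the example above.
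\end{rem}

\subsection{Novikov's condition}
The sufficiency part of the next result also follows from the classical weighted $L^2$-estimate. What we add is that the constant cannot be lowered.

\begin{prop}\label{prop:nov}
Let $n\geq2$. If $\E[\exp(\int_0^\infty L_t^2dt)]<\infty$, then \eqref{eq:main} has at most one bounded solution for every $f\in\mcD_n(0,L)$ and every barrier. For each $\beta\in(0,1)$, this conclusion fails for some $L$ with $\E[\exp(\beta\int_0^\infty L_t^2dt)]<\infty$.
\end{prop}

\noindent\emph{Proof.} Given two bounded solutions, take $R=|Y-Y'|$. By \eqref{eq:CS} with $q=1$ and dominated convergence, $\E[\Gamma^\zeta_{\eta_l}R_{\eta_l}]\to0$. Hence \eqref{U} holds and $Y=Y'$.

For the second claim put $\lambda:=\sqrt{2\beta}$, $\theta:=\sqrt{1-\beta}$ and $x_t:=W^1_t-\lambda t$. Let $\vartheta$ be the first time at which $|\theta x_t|=\pi/2$, and let $L:=\ett_{[0,\vartheta]}$. Since $e^{\lambda x_t+\beta t}$ is a positive martingale and $x$ is bounded up to $\vartheta$, we have $\E[e^{\beta\vartheta}]<\infty$. For $\zeta:=\frac\lambda2Le_1$ and $t\leq\vartheta$,
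\begin{align*}
\Gamma^\zeta_t=e^{\lambda x_t/2+(1+\beta)t/2},\qquad M_t:=\re\, e^{(\lambda+i\theta)W^1_t-(\lambda+i\theta)^2t/2}=e^{\lambda x_t+(1+\beta)t/2}\cos(\theta x_t).
\end{align*}
By Lemma~\ref{lem:lin}, $Y:=M_{\cdot\wedge\vartheta}/\Xi$ is a local solution for $f^{\zeta,0}$. It is bounded, starts at $1$, and vanishes from $\vartheta$ on.\qed

\subsection{Coefficients of linear growth}
For $k>0$, $\lambda\in\R$ and $q\geq1$, define
\begin{align*}
\Phi_q(h):=2\lambda h+\max_{0\leq\alpha\leq k}\big\{(h+q\alpha)^2+q(k^2-2\alpha^2)\big\},\qquad h\geq0.
\end{align*}
For $q=1$ the maximum is attained at $\alpha=h\wedge k$. If $\lambda>-\sqrt2k$, then $\Phi_1$ is strictly positive, and the solution of $h'=\Phi_1(h)$, $h(0)=0$, explodes at the time
\begin{align}\label{eq:Tstar}
T^*:=\int_0^\infty\frac{dh}{\Phi_1(h)}=\int_0^k\frac{dh}{2h^2+2\lambda h+k^2}+\int_k^\infty\frac{dh}{h^2+2(k+\lambda)h}<\infty.
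\end{align}
When $\lambda=0$, the product $kT^*$ is the constant in \eqref{eq:T0}.

\begin{lem}\label{lem:blow}
Let $\lambda>-\sqrt2k$, let $dX=\lambda Xdt+dW^1$ with $X_0=0$, and let $L=k|X|$. There is a $\zeta\in\mcZ^L$ such that $\E[\Gamma^\zeta_t]=\infty$ for all $t\geq T^*$.
\end{lem}

\noindent\emph{Proof.} Let $h$ be the solution above. Put $\alpha_t:=k\wedge h(T^*-t)$ for $0<t<T^*$ and $\alpha_t:=0$ otherwise, and let $\zeta:=\alpha Xe_1$. By (F3), $\Gamma^\zeta$ is the product of a martingale and a non-decreasing process, so $\E[\Gamma^\zeta_t]\geq1$ is non-decreasing in $t$. On $(0,T^*]$ define
\begin{align*}
N_t:=\Gamma^\zeta_t\exp\Big(\frac12h(T^*-t)X_t^2+\frac12\int_0^{T^*-t}h(s)ds\Big).
\end{align*}
It\^o's formula and the equation for $h$ give $dN_t=N_t(\alpha_t+h(T^*-t))X_tdW^1_t$. For $0<t<T^*$, (F3) therefore yields
\begin{align*}
\E[\Gamma^\zeta_{T^*}]=\E[N_{T^*}]=\E[N_t]\geq\exp\Big(\frac12\int_0^{T^*-t}h(s)ds\Big).
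\end{align*}
As $t\to0$, the integral tends to $\int_0^\infty r\,dr/\Phi_1(r)=\infty$.\qed\\

The next assumption covers functional SDEs with drift of linear growth and bounded volatility, the bound being normalized to one.

\begin{ass}\label{ass:X}
We have $k,T>0$ and $\lambda\geq0$. The vector process $X$ satisfies $dX_t=a_tdt+\sigma_tdW_t$, where $\sigma_t$ has operator norm at most $1$ and $|a_t|\leq\lambda\bar X_t$, with $\bar X_t:=1+\sup_{s\leq t}|X_s|$. The driver belongs to $\mcD_n(0,L)$ for $L=k\bar X\ett_{[0,T]}$ and vanishes for $t>T$. Moreover, $|f(t,0,0)|$ is bounded by a polynomial in $\bar X_t$, and $S\leq0$.
\end{ass}

\begin{thm}\label{thm:benes}
Let $n\geq2$ and let $T^*$ be given by \eqref{eq:Tstar}.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:X}, equation \eqref{eq:main} has at most one solution in $\bigcup_{p>1}\mcS^p$. If $T<T^*$, it has exactly one.
\item If $T>T^*$, there is a linear, non-reflected equation that satisfies Assumption~\ref{ass:X}, has $|f(\cdot,0,0)|\leq1$, and has no solution in $\bigcup_{p>1}\mcS^p$.
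\end{enumerate}
\end{thm}

\noindent\emph{Proof.} By Gr\"onwall's inequality, $\E[e^{\epsilon\bar X_T^2}]<\infty$ for some $\epsilon>0$. For each $q<\infty$, \eqref{eq:CS} then provides a $\delta>0$ such that
\begin{align}\label{eq:short}
\E[(\Gamma^\zeta_{t,\tau})^q]\leq C\qquad\text{for all }\zeta\in\mcZ^L,\ t\geq0\text{ and stopping times }\tau\in[t,t+\delta].
\end{align}

\emph{Uniqueness.} Let $y=|Y-Y'|\in\mcS^p$ with $1<p<\infty$, and take $\zeta$ from Lemma~\ref{lem:mod}. After $T$, the process $y$ is a uniformly integrable submartingale that tends to zero, so it vanishes. By \eqref{eq:short} with $q$ conjugate to $p$, the process $\Gamma^\zeta_{t,\cdot}y$ is a true submartingale on $[t,t+\delta]$. Working backwards from $T$ in steps of length $\delta$ gives $y=0$.

\emph{Existence.} Let $T<T^*$. Since $\Phi_q(h)\geq h^2+k^2$, dominated convergence gives a $q>1$ with $\int_0^\infty dh/\Phi_q(h)>T$. The solution of $h'=\Phi_q(h)$, $h(0)=0$, is then finite on $[0,T]$. We claim that
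\begin{align}\label{eq:qmom}
\sup_{\zeta\in\mcZ^L}\sup_{t\leq T}\E[(\Gamma^\zeta_t)^q]<\infty.
\end{align}
Let $\tau\leq T$ be a stopping time up to which $X$ is bounded. Let $\bbQ$ be the probability measure with density proportional to $(\Gamma^\zeta_\tau)^q$, and write this density as $\mcE(\nu*W)_\tau$. Then $W^\bbQ:=W-\int_0^{\cdot\wedge\tau}\nu_sds$ is a $\bbQ$-Brownian motion. The density has all moments, so its entropy is finite, and (F4) gives
\begin{align}\label{eq:ent}
\log\E[(\Gamma^\zeta_\tau)^q]=\E^\bbQ\Big[\int_0^\tau\ell_tdt\Big],\qquad\ell:=q\big(\zeta\cdot\nu+\tfrac12L^2-|\zeta|^2\big)-\tfrac12|\nu|^2.
\end{align}
We estimate the integral path by path. Let the (non-adapted) function $x$ solve
\begin{align*}
\dot x_t=\lambda x_t+|\nu_t|,\qquad x_0=1+|X_0|+\sup_{t\leq\tau}\Big|\int_0^t\sigma_sdW^\bbQ_s\Big|.
\end{align*}
By Gr\"onwall's inequality, $\bar X\leq x$ on $[0,\tau]$. Hence $L\leq kx$ and $|\zeta|=\alpha x$ with $0\leq\alpha\leq k$. Writing $h$ for $h(T-t)$, we find
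\begin{align*}
\ell_t+\frac d{dt}\Big(\frac12hx_t^2\Big)\leq(h+q\alpha_t)x_t|\nu_t|-\frac12|\nu_t|^2+\frac{x_t^2}2\big(q(k^2-2\alpha_t^2)+2\lambda h-\Phi_q(h)\big)\leq0,
\end{align*}
where the last step follows by maximizing over $|\nu_t|$. The quantity in \eqref{eq:ent} is therefore at most $\frac12h(T)\E^\bbQ[x_0^2]$. By Doob's inequality, $\E^\bbQ[x_0^2]\leq2(1+|X_0|)^2+8dT$. Fatou's lemma now gives \eqref{eq:qmom}.

Take $\hat Y=0$ and $\phi=|f(\cdot,0,0)|$. Since $\bar X_T$ has all moments, \eqref{eq:qmom} implies \eqref{eq:finite}. For $s\geq\tau$ we have $\Gamma^\zeta_{\tau,s}\leq\Gamma^{\zeta'}_s$, where $\zeta'=\zeta\ett_{(\tau,\infty)}$. For $r\in(1,q)$, it follows from \eqref{eq:Vl}, \eqref{eq:qmom} and H\"older's inequality that $\E[V_\tau^r]\leq C$ for all stopping times $\tau\leq T$. Moreover, $V=0$ on $[T,\infty)$. Stopping when $V$ first exceeds $u$ gives $\Prob(\sup_tV_t>u)\leq Cu^{-r}$, so $\sup_tV_t\in L^p$ for $p<r$. Theorem~\ref{thm:main}(ii) with $R=V$ provides the solution.

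\emph{Non-existence.} Take $X$ and $\zeta$ from Lemma~\ref{lem:blow}, and cut off both $\zeta$ and the coefficient $k|X|$ after time $T$. Form $\Gamma^\zeta$, $\Xi$ and $f^{\zeta,\chi}$ from this coefficient, with $\chi=\ett_{[0,T]}$. As $k|X|\leq k\bar X$, Assumption~\ref{ass:X} holds and \eqref{eq:short} remains valid.

Suppose that $Y\in\mcS^p$ is a solution for some $p\in(1,\infty)$. Then $Y_T=0$. Put $y:=\re(\Xi Y)/\Gamma^\zeta$. Lemma~\ref{lem:lin} and \eqref{eq:short} give
\begin{align*}
y_t=\E\Big[\Gamma^\zeta_{t,t'}y_{t'}+\int_t^{t'}\Gamma^\zeta_{t,s}ds\Big|\mcF_t\Big],\qquad t\leq t'\leq(t+\delta)\wedge T.
\end{align*}
Backward induction shows that $y\geq0$. The tower property for non-negative variables then gives $y_0=\int_0^T\E[\Gamma^\zeta_s]ds=\infty$, which is impossible.\qed\\

The proof of (ii) is unchanged if $\chi$ is multiplied by $e^{-\rho(t)}$ for a continuous function $\rho$. Discounting the data, as is done in \cite{Per}, therefore cannot by itself make systems with linear growth solvable in infinite horizon. Our last result determines when a combination of discounting and mean reversion does.

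\begin{thm}\label{thm:ou}
Let $n\geq2$, $k>0$ and $\lambda,\rho\in\R$. Let $dX=\lambda Xdt+dW^1$ with $X_0=0$, and let $\phi\equiv1$. There is an envelope $R$ such that $\mcD_n(-\rho,k|X|)$ is well posed relative to $(\phi,R)$ if and only if
\begin{align*}
\lambda\leq-\sqrt2k\qquad\text{and}\qquad\rho>\frac h2,\quad\text{where }h:=\frac{|\lambda|-\sqrt{\lambda^2-2k^2}}2.
\end{align*}
In that case one may take $R=(\rho-h/2)^{-1}e^{hX^2/2}$.
\end{thm}

\noindent\emph{Proof.} We keep the notation \eqref{eq:G0}, so that \eqref{U} and \eqref{E} are to be checked for $e^{-\rho t}\Gamma^\zeta_t$. If $\lambda>-\sqrt2k$, then \eqref{eq:finite} fails by Lemma~\ref{lem:blow}, and no envelope satisfies \eqref{E}.

Let $\lambda\leq-\sqrt2k$ and put $\epsilon:=\rho-h/2$. We have $0<h\leq k$ and $2h^2+2\lambda h+k^2=0$, so It\^o's formula gives
\begin{align*}
N_t:=\Gamma^\zeta_te^{h(X_t^2-t)/2}=M_t\exp\Big(-\frac12\int_0^t|\zeta_s-hX_se_1|^2ds\Big),\qquad M:=\mcE((\zeta+hXe_1)*W).
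\end{align*}
By (F3), $M$ is a martingale, and hence $N$ is a supermartingale.

Suppose that $\epsilon>0$ and take $R$ as stated. Then $e^{-\rho t}\Gamma^\zeta_tR_t=\epsilon^{-1}e^{-\epsilon t}N_t$ and $e^{-\rho t}\Gamma^\zeta_t\leq e^{-\epsilon t}N_t$, which gives \eqref{E}. For every $T$,
\begin{align*}
\E[e^{-\epsilon\eta_l}N_{\eta_l}]\leq e^{-\epsilon T}+\E[M_T\ett_{[\eta_l<T]}].
\end{align*}
Letting $l\to\infty$ and then $T\to\infty$ gives \eqref{U}.

Suppose that $\epsilon\leq0$ and take $\zeta=hXe_1$, so that $N=M$. Under $M_td\Prob$, the process $X$ has drift $(\lambda+2h)X$ on $[0,t]$, and $\lambda+2h\leq0$. Thus $X_t$ is centered Gaussian with variance at most $t$, and
\begin{align*}
e^{-\rho t}\E[\Gamma^\zeta_t]\geq\E[M_te^{-hX_t^2/2}]\geq(1+ht)^{-1/2}.
\end{align*}
This is not integrable over $[0,\infty)$, so \eqref{eq:finite} fails again. In all cases the claim follows from Theorem~\ref{thm:main}(iii).\qed

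\end{document}
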